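\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\tP{\widetilde{P}}

\title{Bucket Brigades: Self-Balancing Is Undecidable for Large Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37N40, 90B30, 03D35}
\keywords{bucket brigades; asymptotic behavior; production line; undecidability}

\begin{document}

\begin{abstract}
A bucket brigade is self-balancing if its workers converge to the fixed point from every initial position. Bartholdi and Eisenstein ({\em Operations Research}, 1996) proved that sequencing the workers from the slowest to the fastest is sufficient. For two and three workers with constant velocities, later studies divide the velocities into a few regions, one for each type of behavior. Alghouass, Driouch, Lagmah, and Meunier (2026) ask what happens with more workers.

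We show that no such classification exists for large teams, already with no stations, constant velocities, and instantaneous walk-back. For every sufficiently large $n$, no algorithm decides from the integer velocities of $n$ workers whether the line is self-balancing, and the self-balancing velocities do not form a semialgebraic set. There are also lines that fail to balance although their fixed point is asymptotically stable and is their only periodic trajectory. These results follow from a theorem that reproduces the mortality problem of any rational one-parameter piecewise affine system along a segment of velocity vectors. The threshold on $n$ is not estimated, and the teams we construct contain one very slow worker.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
In a bucket brigade, $n$ workers keep a fixed order along a production line. Each of them carries an item forward, and slows down when blocked by the next worker. When the last worker finishes an item, every worker walks back and takes the item of his predecessor, while the first one starts a new item. The appeal of this rule is that a balanced division of the work can emerge without any planning; see~\cite{BD} for a survey.

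The basic question is for which teams it does emerge. Bartholdi and Eisenstein~\cite{BE} proved that it does when the workers are sequenced from the slowest to the fastest. This condition is not necessary, and other orders have been studied ever since; see, e.g.,~\cite{AG,H}. The two-worker case is settled in~\cite{GBP}. For three workers with constant velocities, Bartholdi, Bunimovich, and Eisenstein~\cite{BBE} divide the velocities into four regions, bounded by straight lines, and describe the periodic behaviors observed in each. Chaos is known to occur in a variant that allows overtaking and has finite backward velocities~\cite{BEL}.

Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM} recently returned to the model without stations. They prove that the fixed point is unique, and they determine all asymptotic behaviors of three workers sequenced from the fastest to the slowest. They also argue that periodic trajectories do not tell the whole story, and they close with the problem of describing the asymptotic behavior of four or more workers with constant velocities.

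We prove that this problem has no general solution. Once the team is large enough, even the most basic part of a description, namely whether the line balances itself, is undecidable.

\subsection{Model}

\subsubsection{No-station setting}
The line is the interval $[0,1]$. Worker $i$ has a constant velocity $v_i>0$, overtaking is forbidden, and walking back takes no time. The simultaneous walk-back of all workers is a {\em reset}, and the period between two resets is a {\em cycle}.

\subsubsection{Reset function}
Suppose that a cycle starts from $0=x_1\leq x_2\leq\cdots\leq x_n\leq1$. Its duration $t$ and the positions $\xi_i$ at its end are
\begin{equation}\label{eq:reset}
t=(1-x_n)/v_n\,,\qquad \xi_n=1\,,\qquad \xi_i=\min(x_i+v_it,\ \xi_{i+1})\quad\text{for }i<n\,.
\end{equation}
The {\em reset function} maps $(x_2,\ldots,x_n)$ to $(\xi_1,\ldots,\xi_{n-1})$. Its unique fixed point is given by $x_{i+1}=(v_1+\cdots+v_i)/(v_1+\cdots+v_n)$; see~\cite{ADLM}.

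\subsubsection{Self-balancing}
The line is {\em self-balancing} if every trajectory of the reset function converges to the fixed point. The fixed point is {\em asymptotically stable} if it is Lyapunov stable and attracts a neighborhood of itself. The {\em production rate} of a trajectory whose cycles last $t_1,t_2,\ldots$ is $\limsup_K K/(t_1+\cdots+t_K)$. It is at most $\sum_iv_i$, with equality if the trajectory converges to the fixed point.

\subsection{Main contributions}

\begin{theorem}\label{thm:undec}
For every sufficiently large $n$, no algorithm decides, given positive integers $v_1,\ldots,v_n$, whether the line with these velocities is self-balancing. The same holds for deciding whether the production rate equals $\sum_iv_i$ from every initial position. Both problems remain undecidable under the promise that the fixed point is asymptotically stable and that worker $n$ is the fastest.
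\end{theorem}

Theorem~\ref{thm:undec} comes from a more general statement. A {\em machine} consists of finitely many pairwise disjoint rational polytopes $\Pi_i\subseteq[0,1]\times[0,1]^N$ and rational affine maps $\Phi_i\colon\Pi_i\to[0,1]^N$. For a parameter $\theta\in[0,1]$, the machine moves from $y$ to $\Phi_i(\theta,y)$ if $(\theta,y)\in\Pi_i$, and stops if $(\theta,y)$ lies in no $\Pi_i$. The parameter $\theta$ is {\em mortal} if the machine eventually stops from every initial point, and {\em immortal} otherwise.

\begin{theorem}\label{thm:univ}
For every machine and every sufficiently large $n$, there are $v^0,v^1\in\Q_{>0}^n$ such that, for every real $\theta\in[0,1]$, the line with velocities $(1-\theta)v^0+\theta v^1$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Its fixed point is asymptotically stable, and worker $n$ is the fastest.
\item If $\theta$ is mortal, it is self-balancing.
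\item If $\theta$ is immortal, some trajectory has a production rate smaller than $\sum_iv_i$. In particular, the line is not self-balancing.
\end{enumerate}
\end{theorem}

The next two consequences concern the two features of the three-worker analysis of~\cite{BBE}: regions defined by inequalities, and the focus on periodic trajectories.

\begin{corollary}\label{cor:regions}
For every sufficiently large $n$, the set of self-balancing velocity vectors meets some segment in infinitely many connected components. It is therefore not a finite Boolean combination of polynomial inequalities.
\end{corollary}

\begin{corollary}\label{cor:periodic}
For every sufficiently large $n$, there is a line with $n$ workers and integer velocities that is not self-balancing, although its fixed point is asymptotically stable and is its only periodic trajectory.
\end{corollary}

The closest earlier result we know of is due to Blondel, Bournez, Koiran, and Tsitsiklis~\cite{BBKT}. They prove that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps. Like them, we start from a theorem of Hooper~\cite{Hooper}. Stability is also undecidable for certain queueing networks~\cite{GK} and, as shown recently, for polynomial vector fields~\cite{Korda}. In those problems, one may design a whole matrix, network, or vector field. A bucket brigade offers only one positive number per worker, and all its initial positions have to be controlled.

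Our proof makes one worker very slow, which reduces the line to a scalar recurrence (Section~\ref{sec:slow}). We tune the velocities so that this recurrence has a barely sustainable periodic solution, the {\em clock}. A sparse set of phases of the clock then simulates the machine (Sections~\ref{sec:net}--\ref{sec:pert}). An energy argument shows that every uniformly recurrent solution other than the fixed point stays near the clock (Section~\ref{sec:lock}). Further phases force such a solution to be an exact simulation (Section~\ref{sec:main}).

Several ingredients are classical: encoding stacks by real numbers~\cite{KCG,SS}, interleaving a network into one recurrence with memory (see, e.g.,~\cite{CTT}), energy identities of Zames--Falb type~\cite{ZF}, and Fej\'er's bounded trigonometric polynomials with large partial sums~\cite{Zyg}.

\section{Proofs}

Sequences are indexed by $\Z$, and their limits are pointwise unless stated otherwise. We write $z$ for the delay, so that a polynomial $P=\sum p_sz^s$ acts by $(Pu)_k=\sum p_su_{k-s}$. We set $\|P\|_1=\sum|p_s|$. A polynomial is {\em stable} if it has no zero in the closed unit disc. Its inverse then has summable coefficients and acts on bounded sequences.

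A {\em minimal set} is a minimal nonempty compact shift-invariant set of sequences. Every nonempty compact invariant set contains one, and the elements of a minimal set are uniformly recurrent under every power of the shift.

\subsection{A line with one slow worker}\label{sec:slow}

Given $\lambda\leq1$ and a polynomial $\tP$, a {\em solution} is a bounded sequence $u$ such that
\begin{equation}\label{eq:lcp}
g\coloneqq1+(1-\lambda z)u\geq0\,,\qquad e\coloneqq\tP u\geq0\,,\qquad g_ke_k=0\quad\text{for all }k\,.
\end{equation}
In the application, $g$ measures the gap behind the slow worker, and $e$ the distance lost by blocking.

\begin{lemma}\label{lem:slow}
Let $A=\sum_{s<d}a_sz^s$ with $1=a_0>\cdots>a_{d-1}>0$, and let $P=1+p_{d+1}z^{d+1}+\cdots+p_Dz^D$ be stable. Suppose that $AP$ has positive coefficients in degrees $d+1,\ldots,d+D-1$, and set $n=d+D$. Let $\lambda<1$, and let $\tP$ have degree $D$ and satisfy
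\begin{equation}\label{eq:head}
\tP\equiv1+(1-\lambda)(z+\cdots+z^d)\pmod{z^{d+1}}\,.
\end{equation}
If $(\lambda,\tP)$ is close enough to $(1,P)$, then the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The coefficients $c_s$ of $C\coloneqq A\tP$ are positive, and the line with velocities $v_{n-s}=c_s$ has an asymptotically stable fixed point.
\item All solutions are bounded by a constant depending only on $A$ and $P$.
\item If $\{0\}$ is the only minimal set of solutions, the line is self-balancing. Otherwise, some trajectory has a production rate smaller than $\sum_iv_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(1-z)A=1-\sum_{i=1}^dq_iz^i$ with $q_i>0$ and $\sum q_i=1$, so $A$ is stable. Let $W_s$ be the coefficients of the series $P/(1-z)$. They equal $1$ for $s\leq d$. As $AP$ has nonnegative coefficients, $W_s\geq\sum q_iW_{s-i}$ for $s>d$. Hence $W_s\geq1$ for all $s$, and $P(1)\geq1$.

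\smallskip
{\em Proof of \textup{(i)}.} Set $Q=(1-\lambda z)A$. By~\eqref{eq:head}, $(1-z)C\equiv Q\pmod{z^{d+1}}$. This gives $c_0>\cdots>c_d=(1-\lambda)A(1)>0$. The other coefficients are positive by continuity. Near the fixed point nobody is blocked, and the reset function is affine with characteristic polynomial $z^{n-1}C(1/z)$. Since $C$ is stable, (i) follows.

\smallskip
{\em Proof of \textup{(ii)}.} Let $-S=\inf u$, with $S>D+1$, and take $k$ with $u_k\leq1-S$. Since $g\geq0$, we have $u_{j-1}\leq u_j+1$ whenever $u_j\leq-1$. Thus $u_k,\ldots,u_{k-D}$ are within $D+1$ of $-S$, and $0\leq e_k\leq-\tP(1)S+(D+1)\|\tP\|_1$. This bounds $u$ from below.

The coefficients $\widetilde W_0,\ldots,\widetilde W_D$ of $\tP/(1-\lambda z)$ are at least $1/2$, and
\[
e_k=\sum_{s<D}\widetilde W_s(g_{k-s}-1)+\widetilde W_Du_{k-D}\,.
\]
If $e_k=0$, this bounds $u_{k-D}$ and the $g_{k-s}$ from above, and hence $u_k$ as well. If $e_k>0$, then $u_k=\lambda u_{k-1}-1$, which is at most $\sup u-1$ when $\sup u>0$. This bounds $u$ from above.

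\smallskip
{\em Proof of \textup{(iii)}.} Consider a trajectory defined for all $k\in\Z$, with durations $t_k$ and end positions $\xi_i(k)$, and set $\xi_0=0$. Each item passes once through each worker, so $Ct\geq1$. Let $m=n-d-1$, so that the slow worker is worker $m+1$. Workers $m+1,\ldots,n$ have increasing velocities and are never blocked. Therefore $o_k\coloneqq\xi_m(k-d-1)$ satisfies
\begin{equation}\label{eq:o}
o_k=1-\sum_{s\leq d}c_st_{k-s}\,,\qquad o_k=\min(\tilde o_k,\ o_{k-1}+c_dt_{k-d-1})\,,
\end{equation}
where $\tilde o_k=\xi_{m-1}(k-d-2)+v_mt_{k-d-1}$. The second term of the minimum exceeds $o_k$ by $(Qt)_k$. For $i\leq m$, let $f_i(j)=\sum_{s<i}v_{i-s}t_{j-s}$ be the position that worker $i$ would reach without blocking. Then $f_m(k-d-1)-o_k=(Ct)_k-1$.

We use the following observation.
\begin{itemize}
\item[$(*)$] Suppose that the $t_j$ with $j<k$ have ratios close enough to $1$, and that $o_k<\inf_{j<k}o_j+v_mt_{k-d-1}$. If $o_k=\tilde o_k$, then $(Ct)_k=1$.
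\end{itemize}
Indeed, $f_i(j)$ then increases with $i$. Starting from $\xi_{m-1}(k-d-2)$, follow the terms that attain the minimum in~\eqref{eq:reset}, until index $0$ or $m$ is reached. This happens after finitely many steps, because the $t_j$ are bounded away from $0$. Neither $\xi$ nor $\xi-f$ increases along the way. Reaching index $m$ would give $\tilde o_k\geq\inf_{j<k}o_j+v_mt_{k-d-1}$, which is excluded. So index $0$ is reached and $o_k\geq f_m(k-d-1)$. This proves $(*)$.

Consider first the limiting equations, where $\lambda=1$, $\tP=P$, and $c_d=0$. There $o$ is nonincreasing and $At=1-o$. So $t_k$ has a limit $t_-$ as $k\to-\infty$, with $C(1)t_-\geq1$. Moreover,
\[
(Ct)_k-1=C(1)t_--1+\sum_{s\geq0}W_s(Qt)_{k-s}\geq(Qt)_k\,.
\]
By $(*)$, we get $(Qt)_k=0$ for all very negative $k$, so $t_k=t_-$ for these $k$. The hypothesis of $(*)$ then persists by induction, and $t$ and $o$ are constant. The constant $o$ is at most $o^\star\coloneqq1-1/P(1)$, with equality if $o_k=\tilde o_k$ for some $k$.

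When $\lambda<1$, we have $c_d>0$ and $\sum_{j\leq0}t_j=\infty$. So for every $k$ there is $k'\leq k$ with $\tilde o_{k'}=o_{k'}\leq o_k$. Shifting and passing to limits, we conclude that $\sup o$ and $\inf o$ both tend to $o^\star$ as $(\lambda,\tP)\to(1,P)$, uniformly over bi-infinite trajectories. By~\eqref{eq:o}, $t$ tends uniformly to $t^\star\coloneqq1/(A(1)P(1))$. Thus $(*)$ applies at all times, and $\min(Qt,\,Ct-1)=0$. This says exactly that
\begin{equation}\label{eq:u}
u\coloneqq\bigl(\tP(1)At-1\bigr)/(1-\lambda)
\end{equation}
is a solution.

Conversely, given a solution $u$, define $t$ by~\eqref{eq:u}. By (ii), $t$ is uniformly close to $t^\star$. Set $\xi_i=f_i$ for $i<m$, and $\xi_i(k)=1-\sum_{j>i}v_jt_{k+j-i}$ for $i\geq m$. Then~\eqref{eq:reset} holds. For $i<m$, this is because $\xi_{i+1}-\xi_i$ is close to $v_{i+1}t^\star>0$. For $i=m$, it is~\eqref{eq:lcp}. For $i>m$, it follows by induction on $i$ from $v_{i+1}>v_i$.

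Suppose that some trajectory does not converge to the fixed point. By (i), its limit set avoids the fixed point. Take a bi-infinite trajectory in this limit set, with associated solution $u$. The only trajectory with $t\equiv1/C(1)$ is the fixed point, so the orbit closure of $u$ avoids $0$. It contains a minimal set other than $\{0\}$.

Finally, let $u$ belong to a minimal set other than $\{0\}$. Then $e\neq0$, since $\tP$ is stable. By uniform recurrence, $e$ has a positive lower mean. So has $Ct-1$, which is a positive multiple of $e$. The production rate is thus smaller than $C(1)=\sum_iv_i$.
\end{proof}

\subsection{From machines to networks}\label{sec:net}

We write $y_+$ for the coordinatewise positive part of $y$.

\begin{lemma}\label{lem:net}
For every machine, there are a rational $r\times r$ matrix $M$ and a rational affine map $\beta\colon[0,1]\to\R^r$ such that $\theta$ is immortal if and only if some $x\colon\Z\to[0,1]^r$ satisfies
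\begin{equation}\label{eq:net}
x(j)=\bigl(Mx(j-20)+\beta(\theta)\bigr)_+\qquad\text{for all }j\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_i(\theta,y)$ be the sum of the violations of the inequalities defining $\Pi_i$. Choose an integer $K$ such that, for $i\neq i'$, we have $K(\Delta_i+\Delta_{i'})\geq2$ everywhere and $\Phi_i\leq K\Delta_i$ coordinatewise on $\Pi_{i'}$. The {\em alarm} $\bigl(2-\sum_i(1-K\Delta_i)_+\bigr)_+$ is at most $1$ exactly on $\bigcup_i\Pi_i$. On this union, the next point is $\sum_i(\Phi_i-K\Delta_i)_+$.

The next point and the alarm are computed by three layers of the form $(\text{affine})_+$. The first layer holds $y$ and the violations, and the second holds the terms of the two sums. Rescale these two layers so that they are at most $1$ when $y\in[0,1]^N$. Let $x$ list the three layers, the first being fed by the third. The sequences in $[0,1]^r$ satisfying~\eqref{eq:net} are then the interleavings of sixty bi-infinite orbits of the machine. By compactness, a bi-infinite orbit exists if and only if $\theta$ is immortal.
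\end{proof}

From now on, $r$, $M$, and $\beta$ are fixed.

\subsection{A critical polynomial}\label{sec:crit}

Let $T=2s_0+1$ be a large odd integer, and set $w=z^T$. The component of {\em phase} $a$ of a sequence $u$ is $u^{[a]}=(u_{jT+a})_j$, and $w$ acts on components as the delay. The {\em mirror} of an integer $s$ is $s^*\coloneqq-1-s$. Set
\[
\varphi=\frac14\sum_{j=20}^{23}w^j\,,\qquad\kappa=1-\varphi=(1-w)\kappa_1\,,\qquad\psi=\frac14\sum_{j=19}^{24}w^j+\frac1{128}\sum_{j=2}^{33}w^j\,.
\]

\subsubsection{Cells}
Only weak interactions between phases will be available, so we need an amplifier. Let $\nu=10^{-3}$, let $\alpha>0$ be rational, and let $H\geq2$ be an integer. For a bounded $x\colon\Z\to\R^r$ and $i\in[r]$, define the {\em signals}
\begin{gather*}
y_i^0=x_i\,,\qquad y_i^1=\nu(1-w)w^4x_i\,,\qquad y_i^2=\nu^2H(1-w)^2w^8x_i\,,\\
y_i^3=\alpha\nu^2H(1-w)w^{12}x_i\,,\qquad y_i^4=\alpha^2\nu^2Hw^{16}x_i\,.
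\end{gather*}
With $\pi\coloneqq\nu\kappa_1(1-w)^2w^4$, they satisfy
\begin{equation}\label{eq:amp}
\begin{gathered}
\kappa y_i^1=\pi y_i^0\,,\qquad\kappa y_i^2=H\pi y_i^1\,,\qquad\kappa y_i^3=\alpha\kappa_1w^4y_i^2\,,\qquad\kappa y_i^4=\alpha\kappa_1w^4y_i^3\,,\\
\kappa y_i^0-(x-w^{20}Mx)_i=\frac{w^4(My^4)_i-w^{-16}\varphi\,y_i^4}{\alpha^2\nu^2H}\,.
\end{gathered}
\end{equation}
We create $H$ {\em cells} carrying each $y_i^1$, and two cells carrying each of the other signals. The signal of cell $c$ is denoted by $y_c$. The cells carrying some $y_i^0$ are the {\em neurons}.

\subsubsection{Phases}
Let $\ell\geq4$ be even, and let $\cA=\{0,-\ell,-3\ell,-7\ell,\ldots,-R\}$, with as many elements as needed below. The differences $a-b$, for $a\neq b$ in $\cA$, are pairwise distinct. Set $\cD=\cA-\cA$ and $Z=\cA\cup\cA^*$.

The smallest elements of $\cA$ are the {\em probes}, and its other nonzero elements are the {\em active} phases. The active phases are grouped into consecutive pairs $a_c<a_c'$, one for each cell $c$. For each $i$, we choose one neuron $c$ carrying $x_i$ and call $a_c$ the $i$th {\em master}. There are two {\em null probes}, and two {\em test probes} for each active phase that is not a master.

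Let $h(x)$ be the sequence with components $y_c$ at phase $a_c$, $-y_c$ at phase $a_c'$, and $0$ at all other phases. Then $h(x)=(1-z)U(x)$, where $U(x)$ equals $y_c$ at the phases in $[a_c,a_c')$ and vanishes elsewhere. For $a\in\cA$, set $E_a(x)=(x-w^{20}Mx)_i$ if $a=a_c$ for a neuron $c$ carrying $x_i$, and $E_a(x)=0$ otherwise.

\begin{proposition}\label{prop:crit}
For every sufficiently large $n$, one can choose $\alpha,H,\ell,T$ and rational polynomials $A,P$ with the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} $A$ and $P$ satisfy the assumptions of Lemma~\ref{lem:slow}, with $d+D=n$, $T+R\leq d\leq T+R+69$, and $D=34T-R$. All coefficients of $AP$ in positive degree are smaller than $1$.
\item\label{P2} On the unit circle, $\Re P\geq0$, with equality exactly at the $T$th roots of unity other than $1$.
\item\label{P3} There is $\Gamma\colon\Z/T\Z\to\Q_{\geq0}$ such that $Pu-\Gamma*(1-z)u$ is constant for every $T$-periodic $u$. The zero set of $\Gamma$ is $Z$, and $\sum_{s\neq s_0}\Gamma(s)\leq\Gamma(s_0)/10$. For a null probe $a$, the number $\Gamma(a-b)-\Gamma(-b)$ is zero if $b$ is active or $0$, and negative for the other $b\in Z$.
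\item\label{P4} $(PU(x))^{[a]}=E_a(x)$ for all $a\in\cA$ and all bounded $x$.
\item\label{P5} Let $u$ be bounded, let $h=(1-z)u$, and let $G$ be the sum of the $h^{[b]}$ with $b$ active or $0$. For each probe $a$,
\[
(Pu)^{[a]}-(Pu)^{[0]}=-\kappa G+\frac{\psi(1)a}Tw^4G+J_a(h)\,,
\]
up to a fixed finite linear combination of shifts of the $h^{[b]}$ with $b$ neither active nor $0$. Here $J_a=0$ for the null probes. For the two test probes of $b$, we have $J_a(h)=\pm\eta'w^4\bigl(h-h(x)\bigr)^{[b]}$, where $\eta'>0$ and $x$ lists the master components of $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Step 1: a background polynomial.} Let $F=T^{-2}\sum_{|s|<T}(T-|s|)z^s$ and $P_0=\kappa+\psi F$. On the unit circle, $F=T^{-2}|1+\cdots+z^{T-1}|^2$ lies in $[0,1]$. We also have $\Re\kappa=\frac18\sum_{j=20}^{23}|1-w^j|^2\geq\frac18|1-w|^2$, and $\Re(\kappa+\psi)\geq1-\|\psi-\varphi\|_1=\frac14$. Writing $P_0=(1-F)\kappa+F(\kappa+\psi)$, we get
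\begin{equation}\label{eq:margin}
\Re P_0\geq|1-w|^2/32+F/8\,.
\end{equation}
Moreover, $P_0$ vanishes at the $T$th roots of unity other than $1$.

\smallskip
{\em Step 2: the form of $P$.} Take $R'$ with $R\leq R'\leq R+69$. Let $B_k$ be the sum of the coefficients of $\psi F$ in degrees at most $k$. Set
\[
K_s^\flat=\sum_j(B_{jT}-B_{jT+s})w^j+\frac{\psi(1)s}Tw^4\qquad\text{for }-R\leq s\leq R'\,,
\]
and $K_s^\flat=0$ for other $s$. In each residue class modulo $T$, the coefficients of $\psi F$ sum to $\psi(1)/T$. Hence $K_s^\flat(1)=0$, and $\sum_s\|K^\flat_s\|_1=O(R^2/T)$.

Let $\Sigma=\sum_{i\leq\ell/2}1/i$ and $\sigma=\sum_{|s|<\ell/2}\sigma_sz^s$, where $\sigma_s=\Sigma^{-1}\sum_{|s|<i\leq\ell/2}1/i$. Then $0\leq\sigma_s\leq\sigma_0=1$. The partial sums of $\sum_i\sin((i-\frac12)\omega)/i$ are uniformly bounded, so on the unit circle
\begin{equation}\label{eq:fejer}
|(1-z)\sigma|=\Sigma^{-1}\Bigl|\sum_{i\leq\ell/2}\frac{z^{1-i}-z^i}i\Bigr|=O(1/\log\ell)\,.
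\end{equation}
We look for $P$ in the form
\[
P=P_0+(1-z)Y\,,\qquad Y=\sum_{s=s_0^*}^{s_0}z^sK_s(w)+\sum_{s\in\cD}z^s\sigma(z)S_s(w)\,,\qquad K_s=K_s^\flat+L_s\,,
\]
where $L_s$ is a combination of $w^4,\ldots,w^{28}$ and $S_s\in\{0,-\pi\}$. For $s\in\cD$, put $\Lambda_s=L_s+S_s$. Let $W_k$ be the coefficients of $P/(1-z)$. By construction, for $s\in\cD$,
\begin{equation}\label{eq:W}
\sum_jW_{jT+s}w^j=\Omega(w)+\mathbf 1_{s\geq0}\,\kappa+\frac{\psi(1)s}Tw^4+\Lambda_s\,,
\end{equation}
where the series $\Omega$ does not depend on $s$. This is the filter through which $h^{[b]}$ acts on $(Pu)^{[a]}$ when $a-b=s$ and $h=(1-z)u$. For $h=h(x)$, the components sum to zero, and we obtain
\begin{equation}\label{eq:row}
(PU(x))^{[a]}=\kappa\sum_{b\leq a}h^{[b]}-\frac{\psi(1)}Tw^4\sum_bb\,h^{[b]}+\sum_b\Lambda_{a-b}h^{[b]}\qquad(a\in\cA)\,.
\end{equation}
These computations are immediate for finitely supported sequences. They extend to bounded ones, because~\eqref{eq:row} and the differences between two phases involve only finite sums.

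\smallskip
{\em Step 3: the weights.} We call $a$ the row and $b$ the column of $\Lambda_{a-b}$. The off-diagonal entries can be chosen independently. Set $L_a=S_a=0$ for $a\in\cA$, so that the diagonal and column $0$ vanish. Start with $L_{a-b}=\eta w^4$ for all other entries, where $\eta>0$, except that row $0$ has $2\eta w^4$ in the probe columns.

The first term of~\eqref{eq:row} is $\kappa y_c$ if $a=a_c$, and zero otherwise. By~\eqref{eq:amp}, what row $a$ lacks in order to equal $E_a(x)$ is a sum of terms $p(w)y_c$, with $p$ a combination of $w^4,\ldots,w^{28}$. Each signal is carried by at least two cells, so we may assume that $a\notin\{a_c,a_c'\}$ in each term.

The terms coming from the first two identities in~\eqref{eq:amp} have $p=-\pi$, where we use all $H$ cells for the second identity. We supply them by setting $S_{a-a_c}=-\pi$. We supply any other term by adding $p+\|p\|_1w^4$ to $L_{a-a_c}$ and $\|p\|_1w^4$ to $L_{a-a_c'}$. Row $0$ and the probe rows lack the same quantity, and we make the same choices for them.

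Finally, add the filters of $J_a$ to the test rows. They vanish on $h(x)$. If $\eta'$ is small, then $L_s(1)>0$ for all $s\in\cD\setminus\cA$. Now~\ref{P4} holds by~\eqref{eq:row}, and~\ref{P5} holds by~\eqref{eq:W}.

\smallskip
{\em Step 4: the mirrors.} Each pair $\{s,s^*\}$ has at most one element in $\cD$. Call this element the {\em leader} if it exists, and otherwise call the nonnegative element the leader. For a leader $s\notin\cD$, set $L_s=\rho_s(5w^4-4w^5)$. Here $\rho_{s_0}=\tau/2$ with $\tau>0$, and the other $\rho_s$ are positive, strictly decreasing in $s$, and of sum at most $\eta$. For every leader $s$, let $L_{s^*}$ be the combination of $w^4$ and $w^5$ for which
\begin{equation}\label{eq:mirror}
K_{s^*}(1)=K_s(1)\qquad\text{and}\qquad K_{s^*}'(1)=-K_s'(1)\,.
\end{equation}

Choose the rational number $\tau\leq10^{-4}$ small. Then choose, in this order, $\alpha$ small, $H$ large, $\ell$ large, $\eta$ and $\eta'$ small, and $T$ large. The terms of Step~3 that involve $\alpha$ and do not go into the $S_s$ have total norm $O(\alpha+\alpha^{-2}H^{-1})$, with a constant depending only on $r$ and $M$. All other contributions to the $K_s$ with $s\neq s_0,s_0^*$ tend to zero with $\eta$, $\eta'$, and $1/T$. We can thus ensure that
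\begin{equation}\label{eq:small}
\sum_{s\neq s_0,s_0^*}\|K_s\|_1\leq\tau/10\,,\qquad\text{and hence}\qquad\sum_s\|K_s\|_1\leq10\tau\,.
\end{equation}

\smallskip
{\em Step 5: properties~\ref{P2} and~\ref{P3}.} On the unit circle, $(1-z)\bigl(z^sK_s(w)+z^{s^*}K_s(1/w)\bigr)$ is purely imaginary. By~\eqref{eq:mirror}, $K_{s^*}(w)-K_s(1/w)$ is $O\bigl((\|K_s\|_1+\|K_{s^*}\|_1)|1-w|^2\bigr)$. The constant is absolute, since the degrees in $w$ are at most $34$. The number of nonzero $S_s$ does not depend on $\ell$, and $(1-w)^2$ divides $\pi$. So~\eqref{eq:fejer} and~\eqref{eq:small} give $|\Re(P-P_0)|\leq|1-w|^2/64$ when $\tau$ is small and $\ell$ is large. Together with Step~1, this proves~\ref{P2}.

Let $\Gamma(s)$ be the sum of the coefficients of $Y$ in the class of $s$ modulo $T$. Then $\Gamma(s_0)=\tau$, and $\Gamma(s)=\Gamma(s^*)=L_s(1)$ for every other leader $s$. This yields~\ref{P3}, except for its last assertion.

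For $b\in\cA$, that assertion holds by Step~3. For $b=b_1^*$ with $b_1\in\cA$, we have $\Gamma(a-b)=\rho_{|a|+|b_1|-2}$. On the other hand, $\Gamma(-b)$ equals $\rho_{|b_1|-2}$ if $b_1\neq0$, and $\rho_1$ if $b_1=0$. We conclude because $\rho$ is decreasing.

\smallskip
{\em Step 6: property~\ref{P1}.} By~\ref{P2} and $P(0)=1$, the real part of $P$ is positive in the open disc. At a $T$th root of unity $\omega\neq1$, we have $P(\omega)=(1-\omega)\sum_s\Gamma(s)\omega^s$, which is nonzero because $\Gamma(s_0)$ dominates the sum. So $P$ is stable.

In positive degrees outside $[3T,29T]$, the coefficients of $P$ are the increments of the sequence obtained from $B$ by giving it the value $B_{jT}$ on each interval $[jT-R,jT+R']$. They are nonnegative. The first positive one has degree $d+1$, where $d\coloneqq T+R'$, and the last has degree $D\coloneqq34T-R$. In between, at most $R+R'$ consecutive ones vanish.

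For $3T\leq k\leq33T$, the coefficients of $P_0$ in degrees $k-T+1,\ldots,k$ sum to at least $1/128$. Indeed, a coefficient $-1/4$ of $\kappa$ in this window is offset by the first part of $\psi F$. The coefficients of $Y$ are at most $\nu+10\tau\leq1/500$ in absolute value. So the corresponding sums for $P$ are positive. For all $k>d$, such sums are at most $1/4+1/128+1/250<1$.

Choose rational numbers $1=a_0>\cdots>a_{d-1}>0$, close to $1$ for $s<T$ and close to $0$ for $s\geq T$. The coefficients of $AP$ in degrees $3T,\ldots,33T$ are then positive. In any other degree from $d+1$ to $d+D-1$, the coefficient is a sum of nonnegative terms, one of which is positive. All coefficients in positive degree are smaller than $1$. Finally, $d+D=35T+R'-R$ takes every sufficiently large value.
\end{proof}

\subsection{The clock and its perturbation}\label{sec:pert}

Fix the data of Proposition~\ref{prop:crit}. The {\em clock} $\bar u$ is the $T$-periodic sequence such that $1+(1-z)\bar u$ equals $T$ at phase $0$ and vanishes at the other phases. We choose its additive constant so that $P\bar u=T\Gamma$, which is possible by~\ref{P3}. The clock solves~\eqref{eq:lcp} for $(1,P)$.

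A probability vector $\gamma$ on $\Z/T\Z$ is an {\em equilibrium} if, for each $k$ in its support, $\Gamma*\gamma$ attains its minimum at both $k$ and $k-1$. The uniform vector and the Dirac masses are equilibria. Write $C_\gamma(s)=\sum_k\gamma(k)\gamma(k-s)$.

\begin{lemma}\label{lem:equil}
The Dirac masses are isolated among the equilibria. Moreover, there is a rational $\zeta>0$ such that
\[
q(\gamma)\coloneqq1-C_\gamma(0)-(T-1)C_\gamma(s_0)-\zeta\bigl(C_\gamma(0)-C_\gamma(1)\bigr)
\]
is positive for every equilibrium that is neither uniform nor a Dirac mass.
\end{lemma}

\begin{proof}
An equilibrium close to the Dirac mass at $0$ is supported on $\{k\colon k,k-1\in Z\}=\{0\}$. An equilibrium with full support makes $\Gamma*\gamma$ constant, and is uniform because $\Gamma(s_0)$ dominates. So the remaining equilibria form a compact set, and it suffices to treat $\zeta=0$.

Rescale $\Gamma$ so that $\Gamma(s_0)=1$, and let $\rho=\sum_{s\neq s_0}\Gamma(s)\leq1/10$. Let $m=\min\Gamma*\gamma$ and $\mu=\max\gamma=\gamma(k_0)$.

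Suppose that $1/2\leq\mu<1$. Averaging $\Gamma*\gamma$ over $k\neq k_0+s_0$ gives $m\leq(1-\mu+\rho)/(T-1)<1/(T-1)<\mu$. For $k$ in the support, the values of $\Gamma*\gamma$ at $k$ and $k-1$ show that $\gamma(k\pm s_0)\leq m$. In particular, $k_0-s_0$ is not in the support. Hence $C_\gamma(s_0)\leq(1-\mu)m<(1-\mu)/(T-1)$. Since $C_\gamma(0)\leq\mu$, we are done.

Suppose that $\mu\leq1/2$. Set $f=\gamma-1/T$ and $\Delta=\|f\|_1/2>0$. Set also $c(s)=C_\gamma(s)-1/T=\sum_kf(k)f(k-s)$. We have $c(s)\geq-2\Delta/T$ because $f\geq-1/T$, and $c(0)=\sum\gamma f\leq\Delta/2$. The vector $\Gamma*f$ has zero sum and norm at least $2(1-\rho)\Delta$, so its minimum is at most $-(1-\rho)\Delta/T$. This minimum is attained on the support of $\gamma$, and thus equals $\sum_s\Gamma(s)c(s)$. It follows that $c(s_0)\leq-(1-3\rho)\Delta/T$. Therefore
\[
1-C_\gamma(0)-(T-1)C_\gamma(s_0)=-c(0)-(T-1)c(s_0)\geq\Delta\Bigl(\frac7{10}\cdot\frac{T-1}T-\frac12\Bigr)>0\,.\qedhere
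\]
\end{proof}

We now build a perturbation that supplies energy to the clock and removes energy from these other equilibria. Define $X$ on $\Z/T\Z$ by $X(s)=s$ for $0\leq s\leq s_0$, $X(-1)=\zeta$, and $X(s)=s+1$ for $-s_0\leq s\leq-2$. Then
\begin{equation}\label{eq:q}
\sum_s\bigl(X(s)-X(s-1)\bigr)C_\gamma(s)=q(\gamma)\,.
\end{equation}
Since $C_\gamma$ is even, adding a mirror-invariant function to $X$ preserves~\eqref{eq:q}. We use this freedom to make $X$ vanish on $\cD$ and, by changing $X(s_0)$, to make $\sum_sX(s)=0$. After this, $X(-1)=\zeta$ and $X(a^*)=2(|a|-1)$ for $a\in\cA\setminus\{0\}$. So $X>0$ on $\cA^*$. Set
\[
P_1=(1-z)w^4\sum_{|s|\leq s_0}X(s)z^s\,,\qquad\text{so that}\qquad P_1\bar u=TX\,.
\]

Let $\eps>0$ be a small rational number and $\lambda=1-\eps^2$. All estimates below are uniform in $\theta\in[0,1]$. Let $\bar y$ be an integer that bounds all signals when $x$ takes its values in $[0,1]^r$.

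\begin{lemma}\label{lem:sim}
There are polynomials $\tP_\theta=P+\eps P_1+O(\eps^2)$ of degree $D$ that satisfy~\eqref{eq:head} and whose coefficients are rational affine functions of $\theta$. There is also an affine map $x\mapsto u(x)=\bar u+O\bigl(\eps^2(1+\sup|x|)\bigr)$, given by finite filters. The sequences $g(x)=1+(1-\lambda z)u(x)$ and $e(x)=\tP_\theta u(x)$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item At the phases $(a_c,a_c')$, the components of $g(x)$ are $\eps^2(y_c,1-y_c)$ if $c$ is a neuron, and $\eps^2(\bar y+y_c,\bar y-y_c)$ otherwise. They vanish at all other nonzero phases.
\item For $a\in\cA$, the component $e(x)^{[a]}$ equals $\eps^2\bigl(x-w^{20}Mx-\beta(\theta)\bigr)_i$ if $a=a_c$ for a neuron $c$ carrying $x_i$, and vanishes otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u(0)$ be the $T$-periodic sequence that agrees with $\bar u$ at phase $0$ and satisfies (i) for $x=0$. It is defined by forward recursion and equals $\bar u+O(\eps^2)$.

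When $x$ is the unit impulse in coordinate $i$ at $j=0$, the sequences $h(x)$ and $U(x)$ are Laurent polynomials $h_i$ and $U_i$, supported in $[-R,16T-1]$. Add to $h_i$ the multiple of $z^{16T}$, of size $O(\eps^2)$, that makes it divisible by $1-\lambda z$. The quotient $U_i^\lambda=U_i+O(\eps^2)$ is again supported in $[-R,16T-1]$. Set $u(x)=u(0)+\eps^2\sum_{i,j}x_i(j)w^jU_i^\lambda$. The added multiples sit at phase $0$, so (i) holds.

Property (ii) prescribes the numbers $(\tP_\theta U_i^\lambda)_{jT+a}$ and $(\tP_\theta u(0))_a$ for $a\in\cA$. For $j\geq50$, the former and their prescribed values all vanish. For $j\leq1$, they are correct by~\ref{P4}, since $\tP_\theta/(1-\lambda z)\equiv P/(1-z)\pmod{z^{d+1}}$ and $d\geq T+R$. What remains is a finite rational linear system, with $2\leq j\leq49$, in the coefficients of degrees $d+1,\ldots,D$. Only its right-hand side depends on $\theta$.

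The polynomial $P+\eps P_1+(1-\lambda)(z+\cdots+z^d)$ satisfies this system up to $O(\eps^2)$. This follows from~\ref{P4} and from the vanishing of $\Gamma$ on $\cA$ and of $X$ on $\cD$. It thus suffices to show that the system is surjective at $\eps=0$. An invertible square submatrix then provides a correction that is rational, affine in $\theta$, and of size $O(\eps^2)$.

At $\eps=0$, the polynomials $(1-z)z^{4T+1}$ and $(1-z)z^{4T+a}$, for $a\in\cA\setminus\{0\}$, contribute nothing to the equations involving the $U_i$. To the equations involving $\bar u$, they contribute the vectors $-\mathbf1$ and $T\mathbf1_a-\mathbf1$, which span $\R^{\cA}$.

Next, let $2\leq j\leq33$ and $a\notin\{a_c,a_c'\}$. The polynomial $(1-z)z^{jT+a-a_c}$ maps $U(x)$ to a sequence whose component is $w^jy_c$ at phase $a$ and zero at the other phases of $\cA$. Cells carrying $y_i^0$ and $y_i^4$ therefore produce $w^jx_i$, for every $2\leq j\leq49$, in any one row. This proves surjectivity.
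\end{proof}

\subsection{Recurrent solutions follow the clock}\label{sec:lock}

From now on, solutions are those of~\eqref{eq:lcp} for $(\lambda,\tP_\theta)$. By Lemma~\ref{lem:slow}, they are bounded independently of $\eps$ and $\theta$.

\begin{lemma}\label{lem:lock}
Let $\delta>0$. For $\eps$ small enough and every $\theta$, each element of a minimal set of solutions other than $\{0\}$ is, after a shift, uniformly within $\delta$ of $\bar u$.
\end{lemma}

\begin{proof}
By~\ref{P2} and the Fej\'er--Riesz theorem, $\Re P=|\Psi|^2$ on the unit circle for some real polynomial $\Psi$. The quadratic forms $h_k(Ph)_k$ and $(\Psi h)_k^2$ have the same total coefficient on each lag. Hence
\[
h_k(Ph)_k=(\Psi h)_k^2+V_k-V_{k-1}\,,
\]
where $V_k$ is a fixed quadratic form in $h_k,\ldots,h_{k-D}$.

For a solution, take $h=g-1$, so that $\tP_\theta h=(1-\lambda z)e$. Since $g_ke_k=0$, we have $h_k(\tP_\theta h)_k=-\lambda g_ke_{k-1}-e_k+\lambda e_{k-1}$. The energy $\cE_k\coloneqq V_k+e_k$ therefore satisfies
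\begin{equation}\label{eq:energy}
\cE_k-\cE_{k-1}=-(\Psi h)_k^2-\lambda g_ke_{k-1}-\eps\,h_k(P_1h)_k+O(\eps^2)\,.
\end{equation}

Consider a solution for $(1,P)$, and call $(\Psi h)_k^2+g_ke_{k-1}$ its {\em dissipation}. The zeros of $\Psi$ on the unit circle are the $T$th roots of unity other than $1$. So if the dissipation vanishes on a half-line, then $h$, being bounded, approaches a $T$-periodic sequence of mean zero exponentially fast along that half-line. Thus $u$ approaches a $T$-periodic solution without dissipation. If the dissipation vanishes everywhere, $u$ is itself such a solution.

For such a periodic solution, $\gamma=g/T$ is an equilibrium by~\ref{P3}, and $\gamma$ determines $u$. The uniform vector gives $0$, and the Dirac masses give the shifts of $\bar u$. By~\eqref{eq:q}, the sum of $h_k(P_1h)_k$ over a period is $T^2q(\gamma)$. Let $\bar\cE$ be the constant energy of the clock.

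Now take any sequence $\eps\to0$, with arbitrary parameters $\theta$ and minimal sets $\Omega_\eps\neq\{0\}$. We pass to subsequences freely. Let $u^\eps$ minimize $\cE_0$ on $\Omega_\eps$, and let $u^\eps\to u$. Sum~\eqref{eq:energy} over $1\leq k\leq K$. The left-hand side is nonnegative, so $u$ has no dissipation for $k\geq1$. Dropping the two nonpositive terms and dividing by $\eps$, we also get $\sum_{k=1}^Kh_k(P_1h)_k\leq0$ for $u$ and every $K$. By Lemma~\ref{lem:equil}, $u$ approaches either $0$ or a shift of $\bar u$ as $k\to+\infty$.

The first case is impossible. Near $0$, equation~\eqref{eq:lcp} reads $\tP_\theta u=0$. Since $P$ is stable, there is a neighborhood of $0$ in $\R^D$, independent of $\eps$, such that any solution with $D$ consecutive values in it converges to $0$. We would then have $0\in\Omega_\eps$. So $u$ approaches a shift of $\bar u$, and $\min_{\Omega_\eps}\cE_0\to\bar\cE$.

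The same argument applies to a maximizer of $\cE_0$, summing over $-K<k\leq0$. It gives $\max_{\Omega_\eps}\cE_0\to\bar\cE$.

Every limit of elements of the $\Omega_\eps$ thus has constant energy, and so is a $T$-periodic solution without dissipation. Hence, for small $\eps$, every block of $T+1$ consecutive values of $u^\eps$ is as close as we like to a block of such a solution. One block is close to a block of the clock. Consecutive blocks share $T$ values, and the shifts of the clock are isolated by Lemma~\ref{lem:equil}. By induction in both directions, $u^\eps$ is uniformly close to one shift of $\bar u$. The other elements of $\Omega_\eps$ are limits of shifts of $u^\eps$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}\label{sec:main}

\begin{proof}
Take $\eps$ small, and let $v_{n-s}$ be the coefficient of $z^s$ in $A\tP_\theta$. These velocities are rational affine functions of $\theta$. Assertion (i) follows from Lemma~\ref{lem:slow} and~\ref{P1}. By Lemmas~\ref{lem:slow} and~\ref{lem:net}, it remains to show that a minimal set of solutions other than $\{0\}$ exists if and only if~\eqref{eq:net} is satisfied by some $x$ with values in $[0,1]^r$.

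Suppose that such an $x$ exists. By Lemma~\ref{lem:sim}, $u(x)$ satisfies~\eqref{eq:lcp} at the phases of $\cA$; at phase $0$, we have $g(x)=T+O(\eps^2)$ and $e(x)=0$. At the other phases, $g(x)=0$ and $e(x)=T\Gamma+\eps TX+O(\eps^2)$. The latter is positive, since $\Gamma>0$ outside $Z$ and $X>0$ on $\cA^*$. So $u(x)$ is a solution. It is uniformly close to $\bar u$, so its orbit closure contains a minimal set other than $\{0\}$.

Conversely, let $u$ belong to such a minimal set. By Lemma~\ref{lem:lock}, we may assume that $u$ is uniformly close to $\bar u$. Then $e>0$ outside $Z$ and $g>0$ at phase $0$. So $g$ vanishes outside $Z$, and $e^{[0]}=0$. Let $x$ list the master components of $g/\eps^2$, and set
\[
\hat u=u-u(x)\,,\qquad\hat h=(1-z)\hat u\,,\qquad\hat e=P\hat u\,.
\]
We show that the bounded sequence $\hat u$ is zero.

Let $\mathfrak m$ be a shift-invariant mean on bounded sequences, and set $\|\hat u\|=\sum_{|a|\leq s_0}\mathfrak m(|\hat u^{[a]}|)$. Write $f\approx f'$ if $\mathfrak m(|f-f'|)=O(\eps\|\hat u\|)$, with a constant independent of $\eps$, $\theta$, and $u$. Componentwise, $\hat h\approx g-g(x)$ and $\hat e\approx e-e(x)$. Call {\em silent} the phases of $Z$ that are neither active nor $0$. By Lemma~\ref{lem:sim}:
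\begin{itemize}
\item $\hat h^{[b]}\approx0$ if $b\notin Z$ or $b$ is a master, and $\hat h^{[b]}\approx g^{[b]}\geq0$ if $b$ is silent;
\item $\hat e^{[0]}\approx0$, and $\hat e^{[a]}\approx e^{[a]}\geq0$ if $a$ is a probe.
\end{itemize}

Let $a$ be a null probe. Apply~\ref{P3} to the $T$-periodic sequence $k\mapsto\mathfrak m(\hat u^{[k]})$. We get
\[
\mathfrak m(e^{[a]})+\sum_{b\text{ silent}}\bigl(\Gamma(-b)-\Gamma(a-b)\bigr)\,\mathfrak m(g^{[b]})=O(\eps\|\hat u\|)\,,
\]
where all coefficients are positive. Hence $\hat e^{[a]}\approx0$, and $\hat h^{[b]}\approx0$ for every silent $b$.

Now apply~\ref{P5} to $\hat u$. Subtracting the identities for the two null probes gives $G\approx0$. For the two test probes $a$ of an active phase $b$, we then obtain $e^{[a]}\approx\pm\eta'w^4\hat h^{[b]}$. Both left-hand sides are nonnegative, so $\hat h^{[b]}\approx0$. Since $G\approx0$, we also have $\hat h^{[0]}\approx0$.

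All components of $\hat h$ are thus negligible. As $P-P(1)$ is divisible by $1-z$, we get $P(1)\hat u^{[0]}\approx\hat e^{[0]}\approx0$, and then $\hat u^{[a]}\approx0$ for all $a$. This means that $\|\hat u\|=O(\eps\|\hat u\|)$, so $\|\hat u\|=0$ when $\eps$ is small. Each $\hat u_{jT+a}$ is a continuous function of a window of $u$ around $jT$, and $u$ is uniformly recurrent under the shift by $T$. Therefore $\hat u=0$.

We have shown that $u=u(x)$. By Lemma~\ref{lem:sim}, the conditions~\eqref{eq:lcp} at the phases of the neurons say that $x$ takes its values in $[0,1]^r$ and satisfies~\eqref{eq:net}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:undec} and of the corollaries}

Hooper~\cite{Hooper} proved that no algorithm decides whether a given Turing machine has a configuration from which it never halts. A configuration here is a state together with an arbitrary infinite tape content. We need a version in which the Turing machine is stored in the parameter.

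\begin{lemma}\label{lem:hooper}
There is a machine for which no algorithm decides whether a given rational $\theta\in[0,1]$ is mortal.
\end{lemma}

\begin{proof}
Encode a stack $\omega_1\omega_2\cdots$ over $\{0,2,4\}$ by $y=\sum_i\omega_i5^{-i}$. Pushing $\omega$ is the map $y\mapsto(y+\omega)/5$. Popping $\omega$ is the map $y\mapsto5y-\omega$ on $[\omega/5,(\omega+1)/5]$, and these three intervals are disjoint. Any $y\in[0,1]$ behaves as an infinite stack, or as a finite one that stops the machine when popped beyond its end. A program with finitely many control states and stacks is therefore a machine, with one coordinate for the control state and one for each stack.

We add an instruction {\em load}, which sets a designated stack to $\theta$, and a timer coordinate, which must always be at least $\theta$. A load sets the timer to $\theta$. Every other instruction requires the timer to be at most $1/2$, and doubles it.

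Our program is an interpreter that repeats the following round. It loads $\theta$, pops the leading zeros one at a time, and reads a transition table, in which states and symbols are coded by words of a common length. It pops one such word from a state stack and one from the stack holding the right half of the tape. It stops if the table has no transition for this pair. Otherwise, it performs the transition on the state stack and the two tape stacks. Scratch stacks are used only above a marker pushed during the current round.

Given a Turing machine, compute $L\geq4$ bounding the number of instructions in a round, not counting the leading zeros. This bound does not depend on the contents of the other stacks. Let $\theta>0$ encode $L$ zeros followed by the table. A round then has at most $2L$ instructions, and $2^{2L}\theta\leq(4/5)^L\leq1/2$, so the timer does not interrupt it. A non-halting configuration thus yields an infinite orbit.

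Conversely, the timer forces every infinite orbit to contain a load. From then on, each round performs one step of the Turing machine. Tape blocks that are invalid or incomplete are never scanned, and may be replaced by any symbol. This yields a non-halting configuration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Apply Theorem~\ref{thm:univ} to the machine of Lemma~\ref{lem:hooper}. For each large $n$, the vectors $v^0$ and $v^1$ are fixed. From a rational $\theta$, we compute $(1-\theta)v^0+\theta v^1$ and clear denominators, which does not change the reset function. Both properties in the statement hold exactly when $\theta$ is mortal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
Consider the machine with $N=1$ that maps $y$ to $2y$ when $\theta\leq y\leq1/2$, and maps $y=1$ to $\theta$. Its immortal parameters are $0$ and the numbers $2^{-k}$ with $k\geq0$. So the mortal parameters form infinitely many disjoint open intervals, and we apply Theorem~\ref{thm:univ}. A semialgebraic set meets a segment in finitely many components.
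\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:periodic}]
Consider the lines used in the proof of Theorem~\ref{thm:undec}. By compactness, $\theta$ is mortal if and only if, for some $K$, the machine has no orbit of length $K$. For rational $\theta$ and given $K$, this is decidable by linear programming. For a given $K$, it is also decidable whether the reset function has a point of period $K$ other than the fixed point. If every immortal rational $\theta$ gave such a point, running the two searches in parallel would decide mortality. This contradicts Lemma~\ref{lem:hooper}.
\end{proof}

\section{Complementary discussion}

\subsection{Local and global behavior}
Without blocking, the reset function is affine, with characteristic polynomial proportional to $v_nz^{n-1}+\cdots+v_2z+v_1$. Asymptotic stability of the fixed point is thus decidable by locating the roots of this polynomial. Theorem~\ref{thm:undec} shows that the passage from local to global stability is where computability fails. In our lines, blocking eventually occurs at a single place, directly behind the slow worker, and this is enough.

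\subsection{Robustness}
The simulation relies on exact velocities and exact initial positions. We do not claim that the non-convergent trajectories survive perturbations, or that they attract a set of positive measure. Their loss of production is positive but very small. It would be interesting to know whether convergence from almost every initial position is also undecidable. Another question is whether Theorem~\ref{thm:undec} holds when the ratio between the largest and smallest velocities is at most a moderate constant, such as $2$.

\subsection{Small teams}
The construction needs a very large number of workers, which we have not tried to estimate. It says nothing about four or five workers, for whom the problem raised in~\cite{ADLM} may well have an explicit answer. A natural next step is to find the smallest $n$ for which the self-balancing velocities do not form a semialgebraic set.

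\end{document}
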